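\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cI}{\mathcal I}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Rt}{R_{\mathrm{th}}}
\newcommand{\Ct}{C_{\mathrm{th}}}

\title{Speed Limits for Centering a Switching-Free TCL Population\\ Governed by Fokker-Planck Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast set-point control can center a population of thermostatically controlled loads (TCLs) in the Fokker-Planck model of Zheng, Laparra, Zhu and Li, with zero switching flow. A comparison principle is established that holds for every locally square-integrable control, of any size and over any horizon. It implies that, from an open set of initial ON densities containing all off-center steady states, the centered steady state is never reached and cannot be approached faster than $\ee^{-\lambda_*t}$, where $\lambda_*$ is the second nonzero open-loop eigenvalue. The input-output linearizing feedback of those authors attains this rate from every square-integrable density, provided that its gain exceeds $\lambda_*$. In contrast, every off-center ON steady state can be reached exactly. From the same open set, the minimal time to do so is $(2/\lambda_*)\ln(1/|\eps|)+O(1)$ as the offset $\eps$ of the target tends to zero.
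\end{abstract}

\section{Introduction}\label{sec:intro}

A large population of air conditioners or water heaters can serve the grid as a flexible load when a common temperature set-point is broadcast to its members. The description of such thermostatically controlled loads (TCLs) by a pair of Fokker-Planck equations goes back to Malham\'e and Chong \cite{MC}. Set-point control was studied in this setting in \cite{Cal}, and diffusion was proposed as a model of heterogeneity in \cite{MRB}.

Zheng, Laparra, Zhu and Li \cite{ZLZL} designed an input-output linearizing feedback for a model of this type on a bounded temperature range. Their output, a weighted power consumption, can be regulated arbitrarily fast by raising a gain. For the temperature distribution itself, which forms the internal dynamics, they obtain a bound in $L^1$ \cite[Theorem~4]{ZLZL}.

Our aim is to find how far this last result can be improved: how fast can the distribution be made to settle, by their feedback or by any other control? We answer this question for the steady state that is centered in the temperature range, and for the steady states close to it. The switching flow, which is a prescribed input in \cite{ZLZL}, is taken to be zero. This case satisfies the hypotheses of \cite{ZLZL}, so our lower bounds restrict every strengthening of the stability theorem proved there.

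Without switching, the closed loop is a Fokker-Planck equation with a prescribed mean, which is also a model of lithium-ion batteries. Its global solvability on an interval is due to Dreyer, Huth, Mielke, Rehberg and Winkler \cite{DHMRW}; see \cite{CDF} for a probabilistic treatment and \cite{ENS} for convergence to equilibrium on the real line. These works do not compare the closed loop with other controls. In the theory of bilinear control, convergence of Fokker-Planck equations is accelerated in \cite{BKP}, and local exact controllability to the ground state is proved in \cite{ACU}. Both results need the linearized system to act on the relevant modes. A set-point produces a drift that is constant in space, and at the centered state its linearization misses every second mode.

A missing mode does not settle the question, because nonlinear effects may recover it. They do so, in large time, for a translated water tank \cite{Cor} and for a quantum particle in a translated box \cite{BC}, which have the same parity defect. For scalar-input parabolic equations, the closest negative results are the quadratic obstructions of Marbach \cite{Mar} and of Beauchard and Marbach \cite{BM}, which concern small times and small controls, and that of Nguyen and Tran \cite{NT} for the Burgers equation, which allows any finite time but requires small controls. An obstruction without smallness of the control was found recently for the KdV equation \cite{KdV}. The obstruction below restricts neither the time, nor the control, nor the distance of the trajectory from equilibrium, and it is matched by upper bounds.

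The main tool is a two-point maximum principle. The fact that a geometric sup-convolution of solutions of a parabolic equation is a subsolution underlies heat-flow proofs of the Pr\'ekopa-Leindler inequality; see Borell \cite{Bor} and Ishige, Liu and Salani \cite{ILS}, and also \cite{AC} for two-point comparison with a one-dimensional model. Our observation is that this mechanism applies to the lower and upper tails of a single controlled solution. The control acts on the two tails in opposite directions and cancels from their geometric mean.

For zero switching flow, square-integrable initial densities and locally square-integrable controls, the contributions are:
\begin{itemize}
\item a sharp bound on the spreading of the population that does not depend on the control (Theorem~\ref{thm:comp});
\item a lower bound $c\,\ee^{-\lambda_*t}$ on the distance to the centered steady state under every control, for an open set of initial densities that contains all other steady states (Theorem~\ref{thm:low});
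\item a proof that the feedback of \cite{ZLZL}, with the centered target and a gain above $\lambda_*$, attains this rate from every initial density (Theorem~\ref{thm:up});
\item global exact controllability of the ON density to each off-center steady state and, for data in the open set above, the minimal time up to a bounded error as the target approaches the center (Theorem~\ref{thm:time}).
\end{itemize}

Section~\ref{sec:model} describes the model and Section~\ref{sec:law} recalls the control law. The comparison principle is proved in Section~\ref{sec:comp}. Sections~\ref{sec:stab} and~\ref{sec:time} treat the optimal rate and the minimal time. Section~\ref{sec:bench} evaluates the bounds for a benchmark population, and Section~\ref{sec:concl} concludes. The longer proofs are collected in the appendix.

\medskip
\noindent\textbf{Notations:} Let $I=(-1,1)$. Integrals without limits are taken over $I$ with respect to $x$. The norm of $L^p(I)$ is $\|\cdot\|_p$, and $\|\cdot\|=\|\cdot\|_2$. The set of nonnegative $w\in L^2(I)$ with $\int w=1$ is denoted by $\cP$, and the distribution function of $w\in\cP$ is $W(x)=\int_{-1}^xw(s)\dd s$. We write $w(t)$ for $w(\cdot,t)$, and a prime denotes a spatial derivative. The letter $C$ stands for positive constants that may change from line to line, and $X\asymp Y$ means $Y/C\le X\le CY$.

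\section{Modeling of TCL Populations}\label{sec:model}

\subsection{Controlled PDE Model}

In \cite{ZLZL}, the densities $w$ and $v$ of loads in the ON and OFF states satisfy
\[
w_t=\big(\beta w_x-(\alpha_1(x)-u(t))w\big)_x+\delta,\qquad
v_t=\big(\beta v_x-(\alpha_0(x)-u(t))v\big)_x-\delta
\]
on $(\underline x,\overline x)$, with zero flux at both ends. Here $u$ is the rate of change of the set-point, $\delta$ is the switching flow, and
\[
\alpha_0(x)=\frac{x_e-x}{\Rt\Ct},\qquad \alpha_1(x)=\alpha_0(x)-\frac{P}{\Ct}.
\]
The diffusivity $\beta$, the thermal resistance $\Rt$, the capacitance $\Ct$ and the power $P$ are positive, and $x_e$ is the ambient temperature. \emph{We assume throughout that $\delta\equiv0$.}

Let $x_c$ and $\ell$ be the midpoint and the half-length of the range. We take $(x-x_c)/\ell$ and $\beta t/\ell^2$ as new variables, still denoted by $x$ and $t$, and normalize each density to unit mass. With
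\[
\kappa=\frac{\ell^2}{\beta\Rt\Ct},\qquad \sigma=\frac{\ell P}{\beta\Ct},\qquad g=\frac{\ell}{\beta}\big(\alpha_1(x_c)-u\big),
\]
the ON density solves
\begin{equation}\label{eq:w}
w_t=\big(w_x+(\kappa x-g(t))w\big)_x\ \text{ in } I,\qquad w_x+(\kappa x-g(t))w=0\ \text{ at }x=\pm1,\qquad w(0)=w^0.
\end{equation}
The OFF density solves the same problem with $g+\sigma$ in place of $g$. By a \emph{control} we mean any $g\in L^2_{\mathrm{loc}}([0,\infty))$. It need not be bounded or given by a feedback.

A solution of \eqref{eq:w} on $[0,T]$ is a function in $X_T=C([0,T];L^2(I))\cap L^2(0,T;H^1(I))$ with $w(0)=w^0$ and
\[
\frac{\mathrm d}{\mathrm dt}\int w\phi=-\int\big(w_x+(\kappa x-g)w\big)\phi'\qquad\text{for all }\phi\in H^1(I).
\]

\begin{proposition}\label{prop:wp}
For $w^0\in\cP$ and $g\in L^2(0,T)$, problem \eqref{eq:w} has a unique solution, and $w(t)\in\cP$ for all $t$. If $w_1,w_2$ start from $w^0$ and correspond to $g_1,g_2$, then
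\[
\|w_1\|_{X_T}\le C\|w^0\|,\qquad \|w_1-w_2\|_{X_T}\le C\|w^0\|\,\|g_1-g_2\|_{L^2(0,T)},
\]
where $C$ depends only on $\kappa$ and on upper bounds for $T$ and $\|g_i\|_{L^2(0,T)}$.
\end{proposition}

\begin{proof}
Testing with $w_1$ and with $d=w_1-w_2$ gives
\begin{align*}
\tfrac{\mathrm d}{\mathrm dt}\|w_1\|^2+\|w_1'\|^2&\le(\kappa+|g_1|)^2\|w_1\|^2,\\
\tfrac{\mathrm d}{\mathrm dt}\|d\|^2+\|d'\|^2&\le2(\kappa+|g_1|)^2\|d\|^2+2|g_1-g_2|^2\|w_2\|^2.
\end{align*}
Gronwall's inequality yields both estimates and uniqueness. Existence is classical for smooth $g$ and follows in general by approximation. The first inequality also holds for the negative part of $w_1$, which therefore vanishes. The choice $\phi=1$ shows that mass is conserved.
\end{proof}

The distribution function of a solution is continuous on $[-1,1]\times[0,T]$ and satisfies
\begin{equation}\label{eq:W}
W_t=W_{xx}+(\kappa x-g(t))W_x,\qquad W(-1,t)=0,\qquad W(1,t)=1.
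\end{equation}
If $g$ is smooth, then $W$ is smooth for $x\in I$ and $t>0$.

\subsection{Steady States and Their Spectra}

The constant control $g\equiv\eps$ has the steady state
\[
\rho_\eps(x)=\frac{\ee^{\eps x}\rho_0(x)}{Z(\eps)},\qquad \rho_0(x)=\frac{\ee^{-\kappa x^2/2}}{\int\ee^{-\kappa x^2/2}},\qquad Z(\eps)=\int\cosh(\eps x)\rho_0,
\]
whose distribution function is denoted by $W_\eps$. The mean of $\rho_\eps$ is an odd function of $\eps$ with positive derivative and range $(-1,1)$. We call $\rho_0$ the \emph{centered state} and $\eps$ the \emph{offset}.

The operator
\[
A_\eps z=z''+(\kappa x-\eps)z'=\rho_\eps\,(z'/\rho_\eps)',\qquad z\in H^2(I)\cap H^1_0(I),
\]
is self-adjoint in $L^2(I,\mathrm dx/\rho_\eps)$. Let $\lambda_1(\eps)<\lambda_2(\eps)<\cdots$ be the eigenvalues of $-A_\eps$, and let $e_n$ be orthonormal eigenfunctions. The functions $\psi_n=e_n/\sqrt{\rho_\eps}$ are the normalized Dirichlet eigenfunctions of $-\partial_x^2+V_\eps$, where $V_\eps=\frac14(\kappa x-\eps)^2+\frac\kappa2$. Hence
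\begin{equation}\label{eq:eig}
\frac{n^2\pi^2}{4}+\min V_\eps\le\lambda_n(\eps)\le\frac{n^2\pi^2}{4}+\max V_\eps .
\end{equation}
The rate that governs all our results is
\begin{equation}\label{eq:star}
\lambda_*:=\lambda_2(0),\qquad \pi^2+\frac\kappa2\le\lambda_*\le\pi^2+\frac\kappa2+\frac{\kappa^2}{4}.
\end{equation}
For $\eps=0$, the function $e_1$ is even, while $e_2$ is odd and has no zero in $(0,1)$.

Two elementary facts will be used. First, integration by parts gives
\begin{equation}\label{eq:fact}
\int\frac{((\zeta\rho_\eps)')^2}{\rho_\eps}=\int(\zeta'^2+\kappa\zeta^2)\rho_\eps,\qquad\zeta\in H^1_0(I),
\end{equation}
so that $\lambda_1(\eps)>\kappa$. Second, if $\chi$ is a nonconstant Neumann eigenfunction of $-\rho_\eps^{-1}(\rho_\eps\chi')'$, then $\rho_\eps\chi'$ is an eigenfunction of $-A_\eps$ with the same eigenvalue. It is odd when $\eps=0$ and $\chi$ is even. Therefore, for $\chi\in H^1(I)$ with $\int\chi\rho_\eps=0$,
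\begin{equation}\label{eq:poin}
\int\chi'^2\rho_\eps\ge\lambda_1(\eps)\int\chi^2\rho_\eps,\qquad\text{and}\qquad\int\chi'^2\rho_0\ge\lambda_*\int\chi^2\rho_0\quad\text{if $\eps=0$ and $\chi$ is even.}
\end{equation}

\section{Control Law}\label{sec:law}

In the original variables, the output in \cite{ZLZL} is $y=\frac P\eta\int_{\underline x}^{\overline x}(ax+b)w\dd x$ with $a\ne0$ and $\eta>0$. For a demand $y_d$ and a gain $k_0>0$, the feedback is
\[
u=-\frac{\beta\big(w(\overline x,t)-w(\underline x,t)\big)-\int_{\underline x}^{\overline x}\alpha_1w\dd x-\frac{k_0\eta}{aP}(y-y_d)}{\int_{\underline x}^{\overline x}w\dd x}.
\]
Since mass is conserved, $y$ is an affine function of the normalized mean $m(t)=\int xw$, and $y_d$ corresponds to a value $m_d$. With $k=k_0\ell^2/\beta$, the feedback reads
\begin{equation}\label{eq:fb}
g(t)=w(1,t)-w(-1,t)+\kappa m(t)-k\big(m(t)-m_d\big).
\end{equation}
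Testing \eqref{eq:w} with $\phi=x$ gives $\dot m=-k(m-m_d)$. The centered state corresponds to $m_d=0$.

\section{A Comparison Principle for Arbitrary Controls}\label{sec:comp}

For $w\in\cP$ and $0\le r\le1$, define the \emph{spread}
\[
S_w(r)=\max\Big\{\sqrt{W(x)\big(1-W(y)\big)}\ :\ -1\le x\le y\le1,\ \ y-x=2r\Big\}.
\]
This is the largest geometric mean of two tail masses separated by a gap of length $2r$. The function $S_w$ is continuous, with $S_w(0)=\frac12$ and $S_w(1)=0$.

\begin{theorem}\label{thm:comp}
Let $w^0\in\cP$, and let $\Theta$ be the solution of
\begin{equation}\label{eq:Theta}
\Theta_t=\Theta_{rr}+\kappa r\Theta_r\ \text{ in }(0,1),\qquad\Theta(0,t)=\tfrac12,\quad\Theta(1,t)=0,\quad\Theta(\cdot,0)=S_{w^0}.
\end{equation}
Then, for every control, the solution of \eqref{eq:w} satisfies
\[
S_{w(t)}(r)\le\Theta(r,t),\qquad0\le r\le1,\quad t\ge0.
\]
\end{theorem}

\begin{proof}
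By Proposition~\ref{prop:wp}, it suffices to consider smooth $g$. The function $\Theta$ is continuous and nonnegative, and it is smooth for $0<r<1$ and $t>0$. Fix $\nu>0$ and put $\Theta^\nu=\Theta+\nu(1+t)$. We claim that
\begin{equation}\label{eq:strict}
\sqrt{W(x,t)\big(1-W(y,t)\big)}<\Theta^\nu\Big(\frac{y-x}2,t\Big),\qquad-1\le x\le y\le1,\quad t\ge0.
\end{equation}
This holds at $t=0$. If it fails, there is a first time $t>0$ at which equality occurs at some point $(x,y)$. Since $\Theta^\nu>0$, we have $W(x,t)>0$ and $W(y,t)<1$, so that $x>-1$ and $y<1$. Since $\Theta^\nu(0,t)>\frac12$, we also have $x<y$. The contact point is thus interior.

Near that point, let $U=\ln W$, $Y=\ln(1-W)$, $\theta=\ln\Theta^\nu$, $r=(y-x)/2$, and
\[
\Phi(x,y,t)=\tfrac12U(x,t)+\tfrac12Y(y,t)-\theta(r,t).
\]
At the contact point, $\Phi$ has a spatial maximum and $\Phi_t\ge0$. The first derivatives and the second derivative in the direction $(-1,1)$ give
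\begin{equation}\label{eq:contact}
U'(x)=-\theta'(r),\qquad Y'(y)=\theta'(r),\qquad\tfrac12\big(U''(x)+Y''(y)\big)\le\theta''(r).
\end{equation}
By \eqref{eq:W} and \eqref{eq:Theta},
\begin{align*}
U_t&=U''+U'^2+(\kappa x-g)U',\qquad Y_t=Y''+Y'^2+(\kappa y-g)Y',\\
\theta_t&=\theta''+\theta'^2+\kappa r\theta'+\nu/\Theta^\nu .
\end{align*}
Because $U'(x)+Y'(y)=0$, the terms containing $g$ cancel in $U_t+Y_t$, and \eqref{eq:contact} yields
\[
\tfrac12(U_t+Y_t)\le\theta''+\theta'^2+\kappa r\theta'<\theta_t .
\]
This contradicts $\Phi_t\ge0$ and proves \eqref{eq:strict}. Letting $\nu\to0$ completes the proof.
\end{proof}

\begin{remark}
The bound is attained. If $w^0$ is even and its distribution function is log-concave, then $S_{w^0}(r)=W(-r,0)$. For $g\equiv0$, the function $W(-r,t)$ solves \eqref{eq:Theta}, and $S_{w(t)}=\Theta(\cdot,t)$ for all $t$. For such data, no control spreads the population faster than $g\equiv0$.
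\end{remark}

\section{Stability Analysis}\label{sec:stab}

The steady state of \eqref{eq:Theta} is $\overline\Theta(r)=W_0(-r)=1-W_0(r)$. Take $\eps=0$, and let $\varphi$ be the multiple of $e_2/\rho_0$ with $\int_0^1\varphi\dd r=1$. It is positive on $(0,1)$. We define the \emph{spread deficit} of $w\in\cP$ by
\[
\cD(w)=\int_0^1\big(\overline\Theta(r)-S_w(r)\big)\varphi(r)\dd r .
\]

\begin{theorem}\label{thm:low}
For every $w^0\in\cP$, every control and every $t\ge0$,
\begin{equation}\label{eq:low}
\tfrac12\|w(t)-\rho_0\|_1\ \ge\ \cD(w(t))\ \ge\ \ee^{-\lambda_*t}\,\cD(w^0).
\end{equation}
The set $\{\cD>0\}$ is open in $\cP$ for the $L^1$ distance, and
\begin{equation}\label{eq:Deps}
0<\cD(\rho_\eps)\le\frac{\eps^2}{4}\qquad\text{for every }\eps\ne0.
\end{equation}
In particular, no control transfers an off-center steady state to $\rho_0$ in finite time.
\end{theorem}

\begin{proof}
Taking $x=-r$ and $y=r$ in the definition of the spread, we get
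\[
S_w(r)\ge\min\{W(-r),1-W(r)\}\ge\overline\Theta(r)-\|W-W_0\|_\infty\ge\overline\Theta(r)-\tfrac12\|w-\rho_0\|_1 .
\]
This is the first inequality in \eqref{eq:low}.

The difference $\overline\Theta-\Theta$ vanishes at $r=0$ and $r=1$, and it evolves under the Dirichlet realization of $A_0$ on $(0,1)$. That operator is self-adjoint in $L^2((0,1),\mathrm dr/\rho_0)$, and its ground state is $e_2$. Hence $\Theta(\cdot,t)\to\overline\Theta$ in $L^2(0,1)$, and
\[
\int_0^1\big(\overline\Theta(r)-\Theta(r,t)\big)\varphi(r)\dd r=\ee^{-\lambda_*t}\,\cD(w^0).
\]
Theorem~\ref{thm:comp} now gives the second inequality. Openness follows from $|S_w-S_{\tilde w}|\le\|w-\tilde w\|_1^{1/2}$.

To prove \eqref{eq:Deps}, apply Theorem~\ref{thm:comp} to the stationary solution $\rho_\eps$ and let $t\to\infty$. This gives $S_{\rho_\eps}\le\overline\Theta$. The two tails in the definition of $S_{\rho_\eps}(r)$ have total length $2(1-r)$. Thus, as $r\to1$,
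\[
\frac{S_{\rho_\eps}(r)}{1-r}\to\sqrt{\rho_\eps(-1)\rho_\eps(1)}=\frac{\rho_0(1)}{Z(\eps)},\qquad\frac{\overline\Theta(r)}{1-r}\to\rho_0(1).
\]
Since $Z(\eps)>1$, we have $S_{\rho_\eps}(r)<\overline\Theta(r)$ for $r<1$ close to $1$, and so $\cD(\rho_\eps)>0$. Finally, the Cauchy-Schwarz inequality yields
\[
S_{\rho_\eps}(r)\ge\frac1{Z(\eps)}\Big(\int_r^1\ee^{-\eps s}\rho_0\dd s\int_r^1\ee^{\eps s}\rho_0\dd s\Big)^{1/2}\ge\frac{\overline\Theta(r)}{Z(\eps)} .
\]
As $\overline\Theta\le\frac12$ and $Z(\eps)\le\cosh\eps\le\ee^{\eps^2/2}$, we obtain $\cD(\rho_\eps)\le\frac12(1-\ee^{-\eps^2/2})\le\eps^2/4$.
\end{proof}

\begin{remark}
Since $\rho_\eps\to\rho_0$ as $\eps\to0$, no controller stabilizes $\rho_0$ at a rate above $\lambda_*$, even locally. This includes discontinuous, time-varying and anticipating controllers. Some condition on $w^0$ is necessary for a positive lower bound: for small $c$, the solution with $w^0=\rho_0+c\,e_4'$ and $g\equiv0$ converges at the rate $\lambda_4(0)$.
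\end{remark}

We next show that the feedback of \cite{ZLZL} meets the lower bound.

\begin{theorem}\label{thm:up}
Let $m_d=0$ and $k>\lambda_*$. For every $w^0\in\cP$, the closed loop \eqref{eq:w}, \eqref{eq:fb} has a unique solution on $[0,\infty)$, and there is $C=C(\kappa,k,w^0)$ such that
\begin{equation}\label{eq:up}
\|w(t)-\rho_0\|+\|g\|_{L^2(t,\infty)}\le C\ee^{-\lambda_*t},\qquad t\ge0.
\end{equation}
Suppose in addition that $\lambda_1(\sigma)>\lambda_*$, which holds if $\sigma(\sigma-2\kappa)>3\pi^2$. Then, for every $v^0\in\cP$, the OFF density satisfies $\|v(t)-\rho_\sigma\|\le C\ee^{-\lambda_*t}$, with $C$ depending also on $\sigma$ and $v^0$.
\end{theorem}

The exact exponent comes from the following inequality, in which $\av{f}=\int f\rho_0$.

\begin{lemma}\label{lem:poin}
Let $f\in H^1(I)$ satisfy $\av f=\av{xf}=0$, and put $\cQ=\av{f'^2}-\av{f'}^2$. Then
\[
\cQ\ge\lambda_*\av{f^2}\qquad\text{and}\qquad\av{f'^2}\le C(\kappa)\,\cQ .
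\]
\end{lemma}

The proofs of Lemma~\ref{lem:poin} and Theorem~\ref{thm:up} are given in Appendices~\ref{app:poin} and~\ref{app:up}. They do not use the existence theorem of \cite{ZLZL}.

\begin{remark}
Suppose that $\cD(w^0)>0$ and $k>\lambda_*$. By Theorems~\ref{thm:low} and~\ref{thm:up}, the $L^1$ error under \eqref{eq:fb} is at every time within a fixed factor of the least error that any control can achieve at that time. A further increase of the gain accelerates the output and leaves the decay rate of the density unchanged.
\end{remark}

\section{Minimal Transfer Time}\label{sec:time}

Let $T_{\min}(w^0,\eps)$ be the infimum of the times $T$ for which some control gives $w(T)=\rho_\eps$, with the value $+\infty$ if there is no such time. Once $\rho_\eps$ is reached, it is maintained by $g\equiv\eps$.

\begin{theorem}\label{thm:time}
Let $w^0\in\cP$ and $M>0$. There is $C=C(\kappa,M,w^0)$ such that
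\begin{equation}\label{eq:Tup}
T_{\min}(w^0,\eps)\le\frac2{\lambda_*}\ln\frac1{|\eps|}+C,\qquad0<|\eps|\le M.
\end{equation}
If $\cD(w^0)>0$, in particular if $w^0$ is an off-center steady state, then $T_{\min}(w^0,0)=+\infty$ and
\begin{equation}\label{eq:Tlow}
T_{\min}(w^0,\eps)\ge\frac2{\lambda_*}\ln\frac1{|\eps|}+\frac{\ln\big(4\cD(w^0)\big)}{\lambda_*},\qquad\eps\ne0.
\end{equation}
\end{theorem}

The difficulty in \eqref{eq:Tup} is that controllability degenerates as $\eps\to0$, and the degeneracy must be measured uniformly over all modes. By reflection we may assume $0<\eps\le M$. In the next two lemmas and their proofs, constants depend only on $\kappa$ and $M$, and $\lambda_n=\lambda_n(\eps)$. Put
\[
c_n=\int e_n,\qquad d_n=\begin{cases}\eps,&n\text{ odd},\\ \eps^2,&n\text{ even}.\end{cases}
\]

\begin{lemma}\label{lem:spec}
For all $n\ge1$ and $0<\eps\le M$,
\[
\sqrt{\lambda_{n+1}}-\sqrt{\lambda_n}\ge\frac1C,\qquad\frac{\eps|c_n|}{d_n}\asymp\frac1n .
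\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:spec}.
\end{proof}

For $z\in L^2(I)$, let $z_n=\int ze_n/\rho_\eps$ and
\[
\|z\|_\eps^2=\sum_{n\ge1}\frac{z_n^2}{d_n^2},\qquad|z|_\eps^2=\sum_{n\ge1}\frac{\lambda_nz_n^2}{d_n^2}.
\]
The coordinates of $\rho_\eps$ are the numbers $c_n$. Moreover, $\eps^2/C\le d_n\le C\eps$, and $\sum\lambda_nz_n^2=\int z'^2/\rho_\eps$ for $z\in H^1_0(I)$. Together with Lemma~\ref{lem:spec}, these facts give
\begin{equation}\label{eq:norms}
\|z\|_\eps\le C\eps^{-2}\|z\|,\qquad\|\eps\rho_\eps\|_\eps\le C,\qquad\|\eps z'\|_\eps\le C\eps^{-1}\|z'\|\le C|z|_\eps\quad\big(z\in H^1_0(I)\big).
\end{equation}

\begin{lemma}\label{lem:local}
There is $r_0=r_0(\kappa,M)>0$ with the following property. If $0<\eps\le M$, $w^0\in\cP$ and $\|W(0)-W_\eps\|_\eps\le r_0$, then some control gives $w(3)=\rho_\eps$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

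\begin{proof}[Proof of Theorem~\ref{thm:time}]
If $w(T)=\rho_\eps$, then \eqref{eq:low} and \eqref{eq:Deps} give $\ee^{-\lambda_*T}\cD(w^0)\le\eps^2/4$. This proves \eqref{eq:Tlow}, and \eqref{eq:low} also excludes $w(T)=\rho_0$.

For the upper bound, note that $W_0-W_\eps$ lies in the domain of $A_\eps$ and that $-A_\eps(W_0-W_\eps)=\eps\rho_0$. Since $\lambda_1>1$, it follows from \eqref{eq:norms} that
\[
\|W_0-W_\eps\|_\eps\le\|\eps\rho_0\|_\eps\le\|\eps\rho_\eps\|_\eps+C\eps^{-1}\|\rho_0-\rho_\eps\|\le C.
\]
The control has three phases. First apply \eqref{eq:fb} with $m_d=0$ and $k=\lambda_*+1$ until $t_1=(2/\lambda_*)\ln(M/\eps)$. Theorem~\ref{thm:up} gives $\|W(t_1)-W_0\|\le C\eps^2$. Hence $\|W(t_1)-W_\eps\|_\eps\le C$, with $C$ independent of $\eps$.

Next take $g\equiv\eps$. Each coordinate of $W-W_\eps$ then decays at the rate $\lambda_n>1$, so that $\|W-W_\eps\|_\eps\le r_0$ after a time independent of $\eps$. Finally, use the control of Lemma~\ref{lem:local}.
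\end{proof}

\section{Benchmark Study}\label{sec:bench}

The figures in this section are evaluations of \eqref{eq:eig} and \eqref{eq:star}; no simulation is involved. The air conditioners in \cite{ZLZL} have the nominal values $\Rt=2\,^\circ$C/kW, $\Ct=10$\,kWh/$^\circ$C, $P=14$\,kW and $\beta=0.1$. For illustration, we read $\beta$ in $(^\circ\mathrm C)^2$/h and choose $\ell=0.5\,^\circ$C. Then $\kappa=0.125$, $\sigma=7$, and the unit of time is $2.5$\,h.

We obtain $9.93<\lambda_*<9.94$, which is a rate of about $3.97\,\mathrm h^{-1}$. Starting from another steady state, no control can center the population with a time constant below $15$ minutes. The feedback \eqref{eq:fb} attains the optimal time constant for every $k_0\ge4\,\mathrm h^{-1}$, whereas the constant control $g\equiv0$ has a time constant of about $59$ minutes. Since $\sigma(\sigma-2\kappa)=47.25>3\pi^2$, the OFF density converges at least as fast as $\ee^{-\lambda_*t}$ under the feedback. The leading term of the minimal transfer time grows by about $70$ minutes for each tenfold reduction of the offset.

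\section{Conclusion}\label{sec:concl}

For zero switching flow and the centered target, the $L^1$ bound of \cite{ZLZL} on the ON density improves to global exponential convergence at the rate $\lambda_*$ when the gain exceeds $\lambda_*$. No control improves this rate from data with positive spread deficit, and these data include all other steady states. From such data, the centered state is the only steady state that cannot be reached, and the time needed to reach its neighbors diverges logarithmically with the coefficient $2/\lambda_*$.

The results do not cover nonzero switching flows, exact transfer of both densities at once, or lower bounds for data with $\cD(w^0)\le0$. A comparison principle that allows state-dependent switching would be the natural next step.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:poin}}\label{app:poin}

Define $\zeta$ by $\zeta(x)\rho_0(x)=\int_{-1}^xf\rho_0\dd s$. Then $\zeta\in H^1_0(I)$ and $\av\zeta=-\av{xf}=0$. By \eqref{eq:fact},
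\[
\av{f^2}=\av{\zeta'^2}+\kappa\av{\zeta^2}.
\]
The right-hand side splits into contributions of the odd and even parts $\zeta_o$ and $\zeta_e$ of $\zeta$. The odd function $\zeta_o\rho_0$ is orthogonal to $e_1$, so its contribution is at least $\lambda_*\av{\zeta_o^2}$ by \eqref{eq:fact}. The even part has $\av{\zeta_e}=0$, so its contribution is at least $\lambda_*\av{\zeta_e^2}$ by \eqref{eq:poin}. Hence $\av{f^2}\ge\lambda_*\av{\zeta^2}$. Integrating by parts and using $\av\zeta=0$, we find
\[
\av{f^2}=-\av{f'\zeta}=-\big\langle(f'-\av{f'})\zeta\big\rangle\le\sqrt{\cQ\,\av{f^2}/\lambda_*},
\]
which is the first assertion.

Next define $\omega$ by $\omega(x)\rho_0(x)=\int_x^1s\rho_0(s)\dd s$. This function is positive in $I$ and vanishes at $\pm1$, and $\av{\omega f'}=\av{xf}=0$. Therefore
\[
|\av{f'}|\,\av\omega=\big|\big\langle\omega(f'-\av{f'})\big\rangle\big|\le\sqrt{\cQ\av{\omega^2}},
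\]
which gives the second assertion. \qed

\subsection{Proof of Theorem~\ref{thm:up}}\label{app:up}

The proof has five steps. The use of entropy dissipation to bound the feedback in Step~2 follows the approach of \cite{DHMRW}.

\medskip\noindent\textbf{Step 1: Local solution.}
Let $T\le1$. To each $g$ in the unit ball of $L^2(0,T)$, associate the solution $w$ of \eqref{eq:w} and then the right-hand side of \eqref{eq:fb}. The inequality $\|\phi\|_\infty^2\le C\|\phi\|\|\phi\|_{H^1}$ shows that this right-hand side, which is linear in $w$, has norm at most $CT^{1/4}\|w\|_{X_T}$ in $L^2(0,T)$. By Proposition~\ref{prop:wp}, we obtain a contraction of the ball when $T^{1/4}\|w^0\|$ is small.

The closed loop therefore has a unique maximal solution, on an interval $[0,T^*)$. If $T^*<\infty$, then $g\notin L^2(0,T^*)$, since otherwise $\|w(t)\|$ would remain bounded and the solution could be continued. On $[0,T^*)$ we have $m(t)=m(0)\ee^{-kt}$, with $|m(0)|<1$.

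\medskip\noindent\textbf{Step 2: Global solution.}
Let $F=w/\rho_0$. Put $\xi=F'/F$ where $F>0$, and $\xi=0$ elsewhere. Since $F'=0$ a.e.\ on $\{F=0\}$, we have $\xi w=F'\rho_0=w_x+\kappa xw$. Define
\[
p=\int\xi w=g+km,\qquad\cI=\int(\xi-p)^2w,\qquad H=\av{F\ln F}\ge0.
\]
The weak formulation can be written as
\begin{equation}\label{eq:F}
\frac{\mathrm d}{\mathrm dt}\av{F\phi}=-\av{(F'-gF)\phi'}.
\end{equation}
Testing with $\ln(F+\nu)$, where $\nu>0$, gives
\[
\frac{\mathrm d}{\mathrm dt}\av{(F+\nu)\ln(F+\nu)}=-\Big\langle\frac{F'^2}{F+\nu}\Big\rangle+g\Big\langle\frac{FF'}{F+\nu}\Big\rangle .
\]
Integrate in time and let $\nu\downarrow0$, using monotone convergence for the first term on the right and dominated convergence for the others. Since $\int\xi^2w=\cI+p^2$ and $gp=p^2-kmp$, the result is
\begin{equation}\label{eq:H}
H(t)+\int_0^t\cI\dd s=H(0)-k\int_0^tmp\dd s .
\end{equation}

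Choose $\varsigma\in\{-1,1\}$ with $\varsigma p=|p|$. For a.e.\ $t$, integration by parts yields
\[
\varsigma\int(1-\varsigma x)\xi w=1-2w(-\varsigma,t)+\kappa\int\varsigma x(1-\varsigma x)w\le1+\kappa .
\]
The left-hand side equals $|p|(1-\varsigma m)-\int x(\xi-p)w$. Hence
\begin{equation}\label{eq:p}
|p|\le\frac{1+\kappa+\sqrt\cI}{1-|m(0)|}.
\end{equation}
It follows that $k|mp|\le\frac12\cI+C\ee^{-kt}$, and \eqref{eq:H} gives $\int_0^{T^*}\cI\dd t<\infty$. By \eqref{eq:p}, $g^2\le C(1+\cI)$. Step~1 then shows that $T^*=\infty$.

\medskip\noindent\textbf{Step 3: Convergence along a sequence.}
Choose $t_j\to\infty$ such that $w(t_j)\in H^1(I)$ and $\cI(t_j)\to0$. By \eqref{eq:p}, we may assume that $p_j=p(t_j)$ tends to a limit $\bar p$. Since
\[
\|w_x+(\kappa x-p)w\|_1=\int|\xi-p|w\le\sqrt\cI,
\]
the derivative of $w(t_j)/\rho_{p_j}$ tends to zero in $L^1(I)$. Both densities have unit mass, so $w(t_j)\to\rho_{\bar p}$ uniformly. As $m(t_j)\to0$, we conclude that $\bar p=0$.

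\medskip\noindent\textbf{Step 4: The exact rate.}
Write $F=1+cmx+f$ with $c=1/\av{x^2}$. Then $\av f=\av{xf}=0$ and $g=\av{f'}+(c-k)m$. Let $E=\av{f^2}$, and let $\cQ$ be as in Lemma~\ref{lem:poin}. Testing \eqref{eq:F} with $f$ gives
\[
\tfrac12\dot E=-\cQ-km\av{f'}+g\av{(cmx+f)f'}.
\]
By Lemma~\ref{lem:poin}, we have $|g|\le C(\sqrt\cQ+|m|)$ and
\[
\tfrac12\dot E\le-\big(1-C\sqrt E-C|m|\big)\cQ+C|m|\sqrt\cQ .
\]
Put $\gamma=k-\lambda_*>0$. Young's inequality gives $C|m|\sqrt\cQ\le\ee^{-\gamma t}\cQ+C\ee^{-(2\lambda_*+\gamma)t}$. Therefore
\begin{equation}\label{eq:E}
\dot E+2(1-\vartheta)\cQ\le C\ee^{-(2\lambda_*+\gamma)t},\qquad\vartheta=C\big(\sqrt E+\ee^{-\gamma t}\big).
\end{equation}
As long as $\vartheta\le\frac12$ on $[t_j,t]$, the bound $\cQ\ge\lambda_*E$ implies
\[
E(t)\le\big(E(t_j)+C\ee^{-2\lambda_*t_j}\big)\ee^{-\lambda_*(t-t_j)}.
\]
By Step~3, $E(t_j)\to0$. For large $j$, continuity thus shows that $\vartheta\le\frac12$ on all of $[t_j,\infty)$, and $\vartheta$ is integrable there.

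Returning to \eqref{eq:E}, we obtain on this half-line
\[
\frac{\mathrm d}{\mathrm dt}\big(\ee^{2\lambda_*t}E\big)\le2\lambda_*\vartheta\,\ee^{2\lambda_*t}E+C\ee^{-\gamma t}.
\]
Gronwall's inequality gives $E\le C\ee^{-2\lambda_*t}$. Integration of \eqref{eq:E} then gives $\int_t^\infty\cQ\dd s\le C\ee^{-2\lambda_*t}$. This proves \eqref{eq:up} for $t\ge t_j$, and hence for all $t$ after enlarging $C$.

\medskip\noindent\textbf{Step 5: The OFF density.}
Write $v=(1+\tilde f)\rho_\sigma$ and $\tilde E=\int\tilde f^2\rho_\sigma$. Fix $\mu$ with $\lambda_*<\mu<\lambda_1(\sigma)$. By Young's inequality and \eqref{eq:poin},
\[
\frac12\frac{\mathrm d\tilde E}{\mathrm dt}=-\int\tilde f'^2\rho_\sigma+g\int(1+\tilde f)\tilde f'\rho_\sigma\le-\mu\tilde E+Cg^2(1+\tilde E).
\]
Since $g\in L^2(0,\infty)$, the function $\tilde E$ is bounded. Using \eqref{eq:up} on unit time intervals, we get
\[
\tilde E(t)\le\ee^{-2\mu t}\tilde E(0)+C\int_0^t\ee^{-2\mu(t-s)}g(s)^2\dd s\le C\ee^{-2\lambda_*t}.
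\]
Finally, if $\sigma(\sigma-2\kappa)>3\pi^2$, then $\sigma>\kappa$, and \eqref{eq:eig} and \eqref{eq:star} give
\[
\lambda_1(\sigma)\ge\frac{\pi^2}4+\frac\kappa2+\frac{(\sigma-\kappa)^2}4>\lambda_*.
\]
This completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:spec}}\label{app:spec}

\textbf{Step 1: Reduction to boundary slopes.}
By \eqref{eq:eig}, $\lambda_n=n^2\pi^2/4+O(1)$ uniformly for $\eps\in[0,M]$. The eigenvalues are simple, exceed $\kappa$, and depend continuously on $\eps$. This proves the gap estimate and shows that $\lambda_n-\kappa\asymp n^2$.

The function $J=\psi_n'^2+\lambda_n\psi_n^2$ satisfies $|J'|=2|V_\eps\psi_n\psi_n'|\le CJ$ and $\lambda_n\le\int J\le2\lambda_n$. Hence $|\psi_n'(-1)|\asymp n$, and so $|e_n'(-1)|\asymp n$.

Integrate $A_\eps e_n=-\lambda_ne_n$ over $I$. Since $e_n$ has exactly $n-1$ zeros in $I$, all of them simple, we get
\[
(\lambda_n-\kappa)c_n=e_n'(-1)-e_n'(1)=e_n'(-1)\big(1-(-1)^nq_n\big),\qquad q_n=\Big|\frac{e_n'(1)}{e_n'(-1)}\Big|.
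\]
The lemma therefore follows from
\begin{equation}\label{eq:q}
\ee^{\eps}\le q_n\le\ee^{2\eps}\qquad\text{for all }n\ge1.
\end{equation}

\medskip\noindent\textbf{Step 2: Proof of \eqref{eq:q}.}
In the variable $s=(\kappa x-\eps)/\sqrt{2\kappa}$, the function $\psi=\psi_n$ solves
\[
\psi_{ss}+(\Lambda-s^2)\psi=0,\qquad\Lambda=\frac{2\lambda_n}{\kappa}-1>0.
\]
We use Durand's Nicholson-type integral for Hermite functions \cite{Dur}, and verify directly the property that we need. Let
\[
\Pi(s)=\int_0^1\ee^{\tau s^2}\varpi(\tau)\dd\tau,\qquad\varpi(\tau)=\Big(\frac{1-\tau}{1+\tau}\Big)^{\Lambda/2}\frac1{\sqrt{\tau(1-\tau^2)}}.
\]
Differentiation shows that
\begin{align*}
\big(\partial_s^3+4(\Lambda-s^2)\partial_s-4s\big)\ee^{\tau s^2}\varpi
&=4s\big(3\tau^2+2\Lambda\tau-1-2\tau(1-\tau^2)s^2\big)\ee^{\tau s^2}\varpi\\
&=-8s\,\partial_\tau\big(\tau(1-\tau^2)\,\ee^{\tau s^2}\varpi\big).
\end{align*}
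The function in the last parentheses vanishes at $\tau=0$ and $\tau=1$. Thus $\Pi_{sss}+4(\Lambda-s^2)\Pi_s-4s\Pi=0$. Consequently,
\[
\Pi\psi_s^2-\Pi_s\psi\psi_s+\big(\tfrac12\Pi_{ss}+(\Lambda-s^2)\Pi\big)\psi^2
\]
is constant, because its derivative equals $\frac12\big(\Pi_{sss}+4(\Lambda-s^2)\Pi_s-4s\Pi\big)\psi^2$.

Let $s_\pm$ correspond to $x=\pm1$. Since $\psi$ vanishes at these points,
\[
\Pi(s_+)\,\psi_n'(1)^2=\Pi(s_-)\,\psi_n'(-1)^2 .
\]
Now $s_-^2-s_+^2=2\eps$ and $\varpi>0$, so that $1\le\Pi(s_-)/\Pi(s_+)\le\ee^{2\eps}$. Since $e_n=\sqrt{\rho_\eps}\,\psi_n$ and $\rho_\eps(1)/\rho_\eps(-1)=\ee^{2\eps}$, we have $q_n=\ee^\eps\sqrt{\Pi(s_-)/\Pi(s_+)}$. This proves \eqref{eq:q}. \qed

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}

We combine the moment method \cite{FR} with a quadratic iteration of the kind used in \cite{ACU}. The norm $\|\cdot\|_\eps$ makes all estimates uniform in $\eps$. We rely on the following result of Cannarsa, Martinez and Vancostenoble \cite{CMV}.
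\begin{quote}
Suppose that $\lambda_n\ge0$ and $\sqrt{\lambda_{n+1}}-\sqrt{\lambda_n}\ge\gamma_0>0$ for all $n\ge1$. For $0<T\le1$, there are $b_n\in L^2(0,T)$ such that $\int_0^Tb_n(t)\ee^{\lambda_jt}\dd t$ equals $1$ if $j=n$ and $0$ otherwise, and
\[
\|b_n\|_{L^2(0,T)}\le C\exp\Big(\frac CT+C\sqrt{\lambda_n}-\lambda_nT\Big),
\]
where $C$ depends only on $\gamma_0$.
\end{quote}
Write $g=\eps(1+h)$ and $z=W-W_\eps$. By \eqref{eq:W},
\[
z_t=A_\eps z-h\,\eps\rho_\eps-h\,\eps z' .
\]
Fix $0<T\le1$ and let $a_0=\|z(0)\|_\eps$.

\medskip\noindent\textbf{Step 1: The linearized system.}
Let $\bar z$ solve $\bar z_t=A_\eps\bar z-h\,\eps\rho_\eps$ with $\bar z(0)=z(0)$. Its coordinates satisfy $\dot{\bar z}_n=-\lambda_n\bar z_n-\eps c_nh$. Hence $\bar z(T)=0$ for
\[
h=\sum_{n\ge1}\frac{z_n(0)}{\eps c_n}\,b_n .
\]
By Lemma~\ref{lem:spec}, the $n$th coefficient is at most $Cna_0$ in absolute value. Moreover, $(C+1)\sqrt{\lambda_n}-\lambda_nT\le(C+1)^2/(4T)$ and $\sum_nn\ee^{-\sqrt{\lambda_n}}\le C$. It follows that
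\[
\|h\|_{L^2(0,T)}\le\ee^{C/T}a_0 .
\]
By \eqref{eq:norms} and $\lambda_1>1$,
\[
\frac12\frac{\mathrm d}{\mathrm dt}\|\bar z\|_\eps^2+|\bar z|_\eps^2\le C|h|\,\|\bar z\|_\eps\le\frac12|\bar z|_\eps^2+Ch^2 .
\]
Thus $\int_0^T|\bar z|_\eps^2\dd t\le\ee^{C/T}a_0^2$.

\medskip\noindent\textbf{Step 2: The nonlinear remainder.}
Apply the same $h$ to the nonlinear system. The difference $\tilde z=z-\bar z$ vanishes initially and solves $\tilde z_t=A_\eps\tilde z-h\,\eps(\tilde z'+\bar z')$. By \eqref{eq:norms},
\[
\frac12\frac{\mathrm d}{\mathrm dt}\|\tilde z\|_\eps^2+|\tilde z|_\eps^2\le C|h|\big(|\tilde z|_\eps+|\bar z|_\eps\big)\|\tilde z\|_\eps\le|\tilde z|_\eps^2+Ch^2\|\tilde z\|_\eps^2+C|h|\,|\bar z|_\eps\|\tilde z\|_\eps .
\]
If $\|h\|_{L^2(0,T)}\le1$, Gronwall's inequality gives
\[
\|z(T)\|_\eps=\|\tilde z(T)\|_\eps\le C\int_0^T|h|\,|\bar z|_\eps\dd t\le\ee^{C/T}a_0^2 .
\]
Hence there is $K=K(\kappa,M)$ such that, whenever $0<T\le1$ and $\ee^{K/T}a_0\le1$,
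\begin{equation}\label{eq:quad}
\|h\|_{L^2(0,T)}\le\ee^{K/T}a_0,\qquad\|z(T)\|_\eps\le\ee^{K/T}a_0^2 .
\end{equation}

\medskip\noindent\textbf{Step 3: Iteration.}
Take $r_0=\ee^{-2K}$, and apply \eqref{eq:quad} on consecutive intervals of lengths $T_j=(2/3)^j$, $j\ge0$, whose sum is $3$. Let $a_j$ be the value of $\|z\|_\eps$ at the start of the $j$th interval. If $a_j\le\ee^{-2K/T_j}$, then
\[
a_{j+1}\le\ee^{-3K/T_j}=\ee^{-2K/T_{j+1}}.
\]
The bound holds for $j=0$, and hence for all $j$. The $j$th piece of $h$ has norm at most $\ee^{-K/T_j}$, so the concatenated control belongs to $L^2(0,3)$. By Proposition~\ref{prop:wp}, $z$ is continuous up to $t=3$. Since $a_j\to0$, we conclude that $z(3)=0$. \qed

\end{document}
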